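\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Drift of Feedback Integrators near Brake Orbits of \\ Nonholonomic Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The nondegenerate brake orbits, or motions from rest to rest, of a nonholonomic system come in families on each energy level, and a reversible integrator reproduces them by exactly periodic trajectories. We ask how much of this survives in a feedback integrator. For systems on $\R^d$ with $d\ge3$, any fixed gains and any Runge--Kutta method, we prove that the feedback integrator generically fails to close a brake orbit without self-intersections, by an amount of exact order $h^\nu$. Here $h$ is the step size and $\nu$ is Butcher's effective order of the method; if the stability function has order higher than $\nu$, we assume $d\geq\nu+1$. Symmetry or symplecticity of the method therefore does not improve the exponent. We then design a feedback, independent of the step size, with which every symmetric Runge--Kutta method closes nondegenerate brake orbits up to $O(h^{2\nu})$, provided that a linear filter in the feedback has length at least $2\nu-1$. The drift is computed explicitly for the knife edge and the nonholonomic oscillator.
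\end{abstract}

\tableofcontents

\section{Introduction}

A feedback integrator is obtained by subtracting from a vector field the gradient of a Lyapunov function built from known first integrals, and then applying an ordinary numerical method \cite{ChJiPe}. Chang and Perlmutter \cite{ChPe} carried this construction over to nonholonomic mechanical systems. They extended the dynamics to the whole cotangent bundle in such a way that the energy and the constraint momenta are first integrals, and they used feedback to hold these quantities near their initial values. For the nonholonomic oscillator, they found Poincar\'e sections similar to those of a discrete Lagrange--d'Alembert integrator.

The good long-time behaviour of nonholonomic integrators on the standard test problems has been traced to time reversibility \cite{McPe,MoVe}. Feedback is not reversible. On the other hand, it vanishes on the set where the exact motion takes place, and it can be combined with a symmetric method such as the midpoint rule. This paper asks how much reversibility a feedback integrator retains.

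Brake orbits give a sharp test. If a system released from rest comes to rest again, then it retraces its path and the motion is periodic. With $K$ constraints, a nondegenerate brake orbit belongs to a $K$-parameter family on its own energy level. The feedback does not monitor motion along this family, so it is reversibility that must bring a numerical trajectory back to its starting point. We measure the failure to return by the \emph{closing gap}: the least distance between the two ends of an $n$-step numerical trajectory that goes once around the orbit, where both the initial point and the step size $h\sim 1/n$ may be adjusted. For a reversible integrator on the constraint set, the gap is zero when $n$ is large and even.

Our results concern systems on $\R^d$, gains that stay fixed as $h\to0$, and a Runge--Kutta method of effective order $\nu$ in the sense of Butcher \cite{Bu}.

\begin{enumerate}
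\item For the feedback of \cite{ChPe} on the energy and the constraints, the gap is always $O(h^\nu)$. It has exactly this order for an open and dense set of pairs consisting of a system and a brake orbit without self-intersections (Theorem \ref{thm:generic}). This holds for all positive gains and every number $1\le K<d$ of constraints. It holds for all $d\geq3$ if the stability function has order exactly $\nu$, as it does for the Euler, classical Runge--Kutta, Gauss and Lobatto IIIA methods. For the remaining methods we assume $d\ge\nu+1$.

\item Adding a Lie bracket term and passing the feedback through a linear filter of length at least $2\nu-1$ reduces the gap to $O(h^{2\nu})$, for every symmetric method and every nondegenerate brake orbit (Theorem \ref{thm:filter}). The new system is still a single differential equation, independent of the step size and of the coefficients of the method. On a compact regular energy level, it also keeps the errors in the energy and the constraints small for all time.
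\end{enumerate}
The lower bound rests on a simple mechanism. Feedback erases an error exponentially in the direction of travel, so its effects on the outward and return passages need not cancel. The work is to show that no Runge--Kutta method can make them cancel on a generic system.

Stabilization of constraints by feedback goes back to Baumgarte \cite{Ba}. The theory of feedback integrators \cite{ChJiPe,ChPe,ChPeVa} controls the distance from the stabilized set, whereas we study the motion along it. The closest earlier observation is that standard projection can spoil the long-time behaviour of a symmetric method, for which Hairer \cite{Ha} introduced symmetric projection. That remedy is exactly reversible, but it changes the method and solves the constraint equations at each step. The study of periodic orbits through a forced variational equation follows Cano and Sanz-Serna \cite{CaSa}, and the persistence of symmetric periodic orbits is classical \cite{De}. Lemma \ref{lem:error} is an analytic relative of the theorem of Chartier, Faou and Murua \cite{ChFaMu} that a B-series method with a modified version of every invariant is conjugate to the exact flow. We prove it directly in the form that we need. We know of no earlier version of either of the two results above.

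Section 2 defines the gap and the effective order, derives a formula for the drift, and proves the two results. Section 3 evaluates the drift for two of the systems treated in \cite{ChPe}.

\section{Brake Orbits under Feedback Integrators}

All data are of class $C^\infty$. The Lie bracket of vector fields is $[A,B]=B'A-A'B$, and $\langle\,\cdot\,\rangle_\gamma$ denotes the time average over a periodic orbit $\gamma$.

\subsection{Brake Orbits and the Closing Gap}

Let $d=r+K$ with $r,K\ge1$. A nonholonomic system on $\R^d$ is given by a potential $U$ and a frame $(u_1,\ldots,u_r,e_1,\ldots,e_K)$ that is orthonormal for the kinetic energy metric. The admissible velocities are spanned by the $u_a$. For $z=(q,p)\in\R^{2d}$, put
\[
J_i=\langle p,e_i\rangle,\qquad \tilde H=\frac12\sum_{a=1}^r\langle p,u_a\rangle^2+U .
\]
The extended vector field $X$ of \cite{ChPe} is
\begin{equation}\label{eq:X}
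\dot q=\frac{\partial\tilde H}{\partial p},\qquad
\dot p=-\frac{\partial\tilde H}{\partial q}+\sum_{i=1}^K\{\tilde H,J_i\}\,e_i^\flat .
\end{equation}
It has $\tilde H$ and the $J_i$ as first integrals, and it gives the nonholonomic dynamics on $\mathcal C=\{J_1=\cdots=J_K=0\}$; see \cite[Section 2.1]{ChPe}.

Fix an energy $H_0$ and positive gains $\kappa=\operatorname{diag}(k_0,\ldots,k_K)$. Let
\[
F=(\tilde H-H_0,J_1,\ldots,J_K),\qquad M=F^{-1}(0),\qquad V=\tfrac12F^T\kappa F .
\]
The feedback integrator is a numerical method applied to
\begin{equation}\label{eq:Y}
\dot z=Y(z)=X(z)-\nabla V(z),
\end{equation}
where the gradient is Euclidean. Denote the flow of $Y$ by $\phi_t$. Along this flow,
\begin{equation}\label{eq:F}
\dot F=-G\kappa F,\qquad G_{ij}=\nabla F_i\cdot\nabla F_j .
\end{equation}
The matrix $G$ is positive definite at each point of $M$ that is not an equilibrium. Indeed, if $p\ne0$ then the $p$-gradients of the $F_i$ are independent, while if $p=0$ then $dU\neq0$ and the $J_i$ have zero $q$-gradient. Near a compact set of such points, \eqref{eq:F} contracts the norm $|F|_\kappa=(F^T\kappa F)^{1/2}$ at a uniform exponential rate.

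The field $X$ is reversible: $X\circ\rho=-\rho X$, where $\rho(q,p)=(q,-p)$. A \emph{brake orbit} is a nonconstant solution $\gamma(t)=(q(t),p(t))$ in $M$ with $p(0)=p(T/2)=0$ for some $T>0$. It is $T$-periodic by reversibility. We call it \emph{simple} if $q$ is injective on $[0,T/2]$.

The set $\Sigma=\{(q,0)\mid U(q)=H_0\}$ is a manifold of dimension $d-1$ near $\gamma(0)$. Define
\[
\Lambda:\Sigma\times\R\to\R^r,\qquad \Lambda(z,t)=\bigl(\langle p,u_a\rangle(\phi_t(z))\bigr)_{a=1}^r .
\]
The zeros of $\Lambda$ near $(\gamma(0),T/2)$ give brake orbits. We call $\gamma$ \emph{nondegenerate} if $\Lambda$ is a submersion at that point. These zeros then form a manifold of dimension $d-r=K$.

\begin{definition}
The closing gap of a one-step map $\Phi_h$ at $\gamma$ is
\[
\gap_n=\inf\bigl\{\,|\Phi_{t/n}^{\,n}(z)-z| \;:\; |z-\gamma(0)|<\varepsilon,\ |t-T|<\varepsilon\,\bigr\}.
\]
Statements about $\gap_n$ are understood to hold for each sufficiently small $\varepsilon>0$ and all sufficiently large $n$.
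\end{definition}

The next theorem is a standard consequence of reversibility, included for comparison.

\begin{theorem}\label{thm:reversible}
Let $\Phi_h$ be a smooth consistent one-step method on $\mathcal C$ such that $\rho\,\Phi_h\,\rho=\Phi_h^{-1}$. At a nondegenerate brake orbit, $\gap_n=0$ for even $n$.
\begin{proof}
Let $n=2m$. Restrict $\Lambda$ to an $r$-dimensional slice on which it is a local diffeomorphism. Replacing $\phi_t$ by $\Phi_{t/m}^m$ changes $\Lambda$ by a uniformly small amount, so the new map has a zero $(z,t)$ near $(\gamma(0),T/2)$ by degree theory. With $h=t/m$, both $z$ and $\Phi_h^m(z)$ are fixed by $\rho$. Hence $\Phi_h^{-m}(z)=\rho\,\Phi_h^m(\rho z)=\Phi_h^m(z)$.
\end{proof}
\end{theorem}

\subsection{The Effective Order}

Let $\mathcal T_j$ be the real vector space spanned by the rooted trees with $j$ vertices. The elementary differentials of a vector field $Y$ are defined by
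\[
\bullet(Y)=Y,\qquad [\tau_1,\ldots,\tau_m](Y)=Y^{(m)}\bigl(\tau_1(Y),\ldots,\tau_m(Y)\bigr)
\]
and by linearity. The bracket of $Y$ with $\tau(Y)$ equals $(\partial\tau)(Y)$, where $\partial\tau$ is the sum of the trees obtained by attaching a new leaf to a vertex of $\tau$, minus the tree $[\tau]$.

We use the following facts of backward error analysis \cite[Chapter IX]{HaLuWa}. For each consistent Runge--Kutta method there are $\beta_j\in\mathcal T_{j+1}$ such that, for every $Y$ and every $N$, the step $\Phi_h$ agrees up to $O(h^{N+1})$, uniformly on compact sets, with the time-$h$ flow of $Y+\sum_{1\le j<N}h^j\beta_j(Y)$. If the method is symmetric, then $\beta_j=0$ for odd $j$.

Suppose that the first nonzero coefficient is $\beta_j=\partial\alpha$. Conjugation by the time-$h^j$ flow of $\alpha(Y)$ removes it and leaves a series of the same form, which is still even if the method is symmetric. Repeat this step as long as possible. For the scalar equation $\dot z=\lambda z$, the conjugations have no effect and the series is $h^{-1}\log R(h\lambda)\,z$, where $R$ is the stability function. Since $R$ is rational, it is not the exponential, and so the process stops. We obtain a change of variables $\Theta_h=\mathrm{id}+O(h)$ such that $\Psi_h=\Theta_h^{-1}\Phi_h\Theta_h$ has the modified vector field
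\begin{equation}\label{eq:modified}
Y+\sum_{j\ge\nu}h^j\beta_j(Y),\qquad \beta:=\beta_\nu\notin\partial\mathcal T_\nu .
\end{equation}
The number $\nu$ is the \emph{effective order}. One more conjugation changes $\beta$ by any prescribed element of $\partial\mathcal T_\nu$.

Let $c$ be the coefficient in $\beta$ of the unbranched tree, so that
\[
R(x)=e^x+c\,x^{\nu+1}+O(x^{\nu+2}).
\]
If the order of $R$ equals the classical order of the method, then $\nu$ is that order, $c\ne0$, and $\Theta_h=\mathrm{id}$. Also $c\neq0$ whenever $\nu\le2$, since $\partial[\bullet]=[\bullet,\bullet]$. Put
\begin{equation}\label{eq:dstar}
d_*=3\quad\text{if }c\neq0,\qquad d_*=\nu+1\quad\text{if }c=0 .
\end{equation}

The following lemma says that every method makes a net error of order $h^\nu$ in a first integral when it crosses a suitable disturbance of a uniform motion.

\begin{lemma}\label{lem:error}
Let $N\ge d_*-2$. There are $f:\R\times\R^N\to\R^N$ and $g:\R\times\R^N\to\R$, vanishing unless $0<s<1$, such that $dy/ds=f(s,y)$ is complete and the vector field
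\[
Z:\qquad \dot s=1,\quad \dot y=f(s,y),\quad \dot\zeta=-\partial_sg-\partial_yg\cdot f
\]
has a trajectory along which
\[
S=\int d(\zeta+g)\cdot\beta(Z)\,ds\neq0 .
\]
\begin{proof}
Variables with $\dot y_j=0$ may be added freely, so it suffices to use at most $d_*-2$ variables.

Suppose first that $c\ne0$. Take bump functions $\chi,\chi_1$ on $(0,1)$ such that $\int\chi\ne0$ and $\chi_1=1$ near the support of $\chi$. Let $f=\chi_1(s)y$ and $g=\chi(s)e^{-s}y$ with $y\in\R$. Near the support of $\chi$, which we take to be an interval,
\[
Z=(1,\;y,\;-\chi'(s)e^{-s}y).
\]
There the $(s,y)$-component of $\beta(Z)$ is $(0,cy)$, and its $\zeta$-component is a linear combination, with constant coefficients, of the functions $\chi^{(j)}(s)e^{-s}y$ with $j\ge1$. Along the trajectory with $y=e^s$ on this interval, $S=c\int\chi\ne0$.

Now let $c=0$, so that $\nu\ge3$. The \emph{trunk} of a tree with at least two vertices is the tree that remains when its leaves are deleted. A tree $\tau$ with trunk $\theta$ is specified, up to automorphisms of $\theta$, by the numbers $n_x$ of leaves attached to the vertices $x$ of $\theta$. Here $n_x\ge1$ if $x$ has no child in $\theta$. Associate with $\tau$ the polynomial
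\[
\sum_{\sigma\in\operatorname{Aut}\theta}\ \prod_{x\in\theta}\lambda_x^{\,n_{\sigma x}} .
\]
This identifies the span of the trees with trunk $\theta$ with the space $\mathcal P_\theta$ of $\operatorname{Aut}\theta$-invariant polynomials that are divisible by $\lambda_x$ for each childless $x$. Modulo trees with larger trunks, $\partial$ acts as multiplication by $\sum_x\lambda_x$.

Choose $\beta'\in\beta+\partial\mathcal T_\nu$ so that the least size $m$ of a trunk occurring in $\beta'$ is as large as possible. By \eqref{eq:modified}, $\beta'\neq0$, and clearly $m\le\nu$. For some trunk $\theta$ of size $m$, the polynomial $P\in\mathcal P_\theta$ of $\beta'$ is not divisible by $\sum_x\lambda_x$. Otherwise each quotient would lie in $\mathcal P_\theta$: for $m\ge2$ because $\sum_x\lambda_x$ is prime to each $\lambda_x$, and for $m=1$ because $\deg P=\nu\ge2$. Subtracting $\partial$ of these quotients would then increase $m$.

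Thus $P(\omega)\ne0$ for some real vector $\omega$ with $\sum_x\omega_x=0$. Consider the multilinear form
\[
\mathcal L(a)=\int P(\lambda)\prod_{x\in\theta}a_x(s)\,ds,\qquad a_x\in C_c^\infty(0,\tfrac12),
\]
in which $\lambda_x$ acts by differentiating $a_x$. Let $\chi\geq0$ be a nonzero bump function and take $a_x=e^{i\Omega\omega_xs}\chi(s)$. As $\Omega\to\infty$, the leading term of $\mathcal L(a)$ is $(i\Omega)^{\deg P}P(\omega)\int\chi^m\neq0$. By multilinearity, $\mathcal L(a)\ne0$ for some real functions $a_x$. With these functions, let $\hat Z$ be the complete triangular system
\[
\dot s=1,\qquad \dot y_x=\epsilon\,a_x(s)\prod_{x'\text{ child of }x}y_{x'}\qquad(x\in\theta).
\]
Write $\zeta$ for the root variable and $y$ for the other $m-1\le\nu-1$ variables. The system has a first integral $\zeta+\hat g(s,y)$, where $\hat g$ vanishes for $s\le0$ and is locally $O(\epsilon)$ together with its derivatives.

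Let $\hat S$ be the integral of $d(\zeta+\hat g)\cdot\beta(\hat Z)$ along the trajectory through the origin. It does not change when $\beta$ is replaced by $\beta'$. Indeed, for $\alpha\in\mathcal T_\nu$, the integrand belonging to $\partial\alpha$ is the time derivative of $d(\zeta+\hat g)\cdot\alpha(\hat Z)$, which has compact support in $s$.

Each trunk vertex of a tree contributes a factor $\epsilon$ to its elementary differential. To find the coefficient of $\epsilon^m$ in $\hat S$, we therefore keep only trunks of size $m$, replace their leaves by $\partial_s$, set $y=0$, and take the $\zeta$-component. A labelling of such a trunk by variables gives a nonzero term only if it maps the children of each vertex bijectively onto the children of its label, that is, only if it is an isomorphism onto $\theta$. It follows that
\[
\hat S=\epsilon^m\mathcal L(a)+O(\epsilon^{m+1}),
\]
which is nonzero for small $\epsilon\ne0$.

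Finally, $\hat g=g_+(y)$ is independent of $s$ for $s\ge\frac12$. Put $g=\chi_2(s)\hat g$, where $\chi_2$ decreases from $1$ to $0$ inside $(\frac12,1)$, and let $f$ be the $y$-component of $\hat Z$. For $s\ge\frac12$ we have $Z=(1,0,-\chi_2'g_+)$, so the additional integrand is a constant multiple of $\chi_2^{(\nu+1)}$. Its integral is zero, and $S=\hat S\ne0$.
\end{proof}
\end{lemma}

\subsection{The Drift of a Feedback Integrator}

From now on $\Phi_h$ and $\Psi_h$ refer to the feedback system \eqref{eq:Y}. Let $\gamma\subset M$ be a $T$-periodic orbit. Put $\Gamma(z,t)=\phi_t(z)-z$ and
\[
A=D\Gamma(\gamma(0),T)=\bigl[\,D\phi_T(\gamma(0))-\mathrm{Id},\ \ Y(\gamma(0))\,\bigr].
\]
Let $\delta_T$ be the value at time $T$ of the solution of
\begin{equation}\label{eq:delta}
\dot\delta=Y'(\gamma)\,\delta+\beta(Y)(\gamma)
\end{equation}
with $\delta(0)=0$. We call a brake orbit \emph{obstructed} if
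\begin{equation}\label{eq:obstructed}
\rank\,[A,\delta_T]>2d-K .
\end{equation}

\begin{lemma}\label{lem:gap}
At every brake orbit, $\rank A\le2d-K$ and $\gap_n\le Cn^{-\nu}$. An obstructed brake orbit is nondegenerate and satisfies $\gap_n\ge C^{-1}n^{-\nu}$.
\begin{proof}
For $z\in\Sigma$, reversibility on $M$ gives
\[
\Gamma(z,2t)=\phi_t(\phi_tz)-\phi_t(\rho\,\phi_tz)=O(|\Lambda(z,t)|).
\]
Hence $(\delta z,2\delta t)\in\ker A$ whenever $(\delta z,\delta t)\in\ker D\Lambda$. The vector $(Y(\gamma(0)),0)$ also lies in $\ker A$, and $Y(\gamma(0))$ is not tangent to $\Sigma$. Therefore $\dim\ker A\ge1+\dim\ker D\Lambda\ge K+1$. So $\rank A\le2d-K$, and equality forces $\gamma$ to be nondegenerate.

By \eqref{eq:modified} and variation of constants, with $h=t/n$,
\begin{equation}\label{eq:global}
\Psi_h^n(z)-z=\Gamma(z,t)+h^\nu\delta(z,t)+O(h^{\nu+1}),
\end{equation}
where $\delta(z,t)$ is continuous and $\delta(\gamma(0),T)=\delta_T$. Since $\Theta_h$ is $C^1$-close to the identity, it is enough to estimate the gap of $\Psi_h$. The choice $(z,t)=(\gamma(0),T)$ gives the upper bound.

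If $\gamma$ is obstructed, then $\rank A=2d-K$ and $\delta_T\notin\operatorname{range}A$. The points $(\phi_sz,2t)$ with $\Lambda(z,t)=0$ and $s$ small form a $(K+1)$-dimensional manifold $\mathcal B$ of zeros of $\Gamma$, with tangent space $\ker A$. Let $\mathcal N$ be a linear complement of $\ker A$. Every $(z,t)$ near $(\gamma(0),T)$ is the sum of a point of $\mathcal B$ and a small $u\in\mathcal N$. The right side of \eqref{eq:global} then equals
\[
Au+h^\nu\delta_T+o(1)\,(|u|+h^\nu),
\]
where $o(1)\to0$ as $\varepsilon\to0$ and $n\to\infty$. The linear map $(u,\lambda)\mapsto Au+\lambda\delta_T$ is injective on $\mathcal N\times\R$, and the lower bound follows.
\end{proof}
\end{lemma}

Suppose that $I$ is a function near $\gamma$ whose restriction to $M$ is a first integral. Then $dI\cdot Y=\ell\cdot F$ for a smooth vector function $\ell$. Since \eqref{eq:F} is contracting, the equation
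\begin{equation}\label{eq:eta}
\dot\eta=-G\kappa\eta+dF\cdot\beta(Y)
\end{equation}
has a unique $T$-periodic solution $\eta$ along $\gamma$. Define the \emph{drift} of $I$ by
\begin{equation}\label{eq:D}
D=\bigl\langle\, dI\cdot\beta(Y)+\ell\cdot\eta\,\bigr\rangle_\gamma .
\end{equation}

\begin{lemma}\label{lem:drift}
If $D\ne0$, then $\delta_T\notin\operatorname{range}A$.
\begin{proof}
If $\delta_T\in\operatorname{range}A$, then \eqref{eq:delta} has a solution for which $\delta(T)-\delta(0)$ is a multiple of $Y(\gamma(0))$. The functions $dF\cdot\delta$ and $dI\cdot\delta$ then take the same values at $0$ and $T$. The first solves \eqref{eq:eta}, so it equals $\eta$. The derivative of the second is $\ell\cdot\eta+dI\cdot\beta(Y)$. Hence $D=0$.
\end{proof}
\end{lemma}

When all nearby orbits are periodic, a nonzero drift accumulates to an error that is independent of $h$.

\begin{theorem}\label{thm:long}
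Suppose that a neighbourhood of $\gamma$ in $M$ is the product of a circle and a ball, the circles being periodic orbits. Let $z_n=\Phi_h^n(\gamma(0))$ and $\bar t=nh^{\nu+1}$. There is $\bar t_0>0$ such that, for small $h$ and $0\le\bar t\le\bar t_0$,
\[
I(z_n)=I(z_0)+D\,\bar t+O(h+\bar t^{\,2}).
\]
\begin{proof}
It suffices to consider $\bar z_n=\Theta_h^{-1}(z_n)$, which is a trajectory of $\Psi_h$. While it stays near $\gamma$, equations \eqref{eq:F} and \eqref{eq:modified} give $|F(\bar z_n)|\le C(he^{-nh/C}+h^\nu)$. The coordinates on the ball, extended off $M$, change by $O(h|F|+h^{\nu+1})$ in each step. So $\bar z_n$ stays within $O(h+\bar t)$ of $\gamma$ for $\bar t\le\bar t_0$, if $\bar t_0$ is small.

On each nearby orbit in $M$, let $\mu$ be the unique periodic solution of $\dot\mu=\kappa G\mu-\ell$. It is smooth on $M$, and we extend it smoothly. The function $\hat I=I+\mu\cdot F$ satisfies $d\hat I\cdot Y=O(|F|^2)$. Averaging the derivative of $\mu\cdot\eta$ over $\gamma$ shows that $\langle d\hat I\cdot\beta(Y)\rangle_\gamma=D$. Hence $d\hat I\cdot\beta(Y)=D+d\psi\cdot Y$ on $\gamma$ for some smooth function $\psi$. In one step, $\hat I-h^\nu\psi$ therefore changes by
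\[
h^{\nu+1}\bigl(D+O(h+\bar t)\bigr)+O(h|F(\bar z_n)|^2).
\]
Summing over the steps proves the theorem.
\end{proof}
\end{theorem}

\subsection{The Closing Gap of Generic Systems}

In this subsection we fix a consistent Runge--Kutta method, positive gains, and integers $d\ge d_*$ and $1\le K<d$. We first construct one obstructed orbit, and then use analyticity to reach all the others.

\begin{lemma}\label{lem:example}
Some system has an obstructed simple brake orbit.
\begin{proof}
\emph{Step 1: the gains may be chosen freely.} Multiplying $e_i$ by a constant $\lambda_i>0$ leaves $X$ unchanged, and has the same effect on $Y$ as multiplying $k_i$ by $\lambda_i^2$. Next, replace the data by
\[
u_a(q/\lambda_0),\qquad e_i(q/\lambda_0),\qquad \lambda_0^2U(q/\lambda_0),\qquad \lambda_0^2H_0 .
\]
In the variable $z/\lambda_0$, this has the same effect as multiplying $k_0$ by $\lambda_0^2$. Linear changes of variables preserve \eqref{eq:obstructed}. It is thus enough to find an example for one choice of positive gains.

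\emph{Step 2: the system.} Write $q=(s,y,w)\in\R\times\R^{d-2}\times\R$, and take $f$ and $g$ from Lemma \ref{lem:error}. Let $\bar y$ be the first integrals of $dy/ds=f$ that equal $y$ for $s\le0$. After a translation of $y$, the trajectory of that lemma lies over $\bar y=0$. The functions $(s,\bar y,w)$ are global coordinates. Their conjugate momenta $(\bar p_s,\bar p,p_w)$ satisfy $\bar p_s=p_s+f\cdot p_y$, and $\bar p=0$ if and only if $p_y=0$. We use these coordinates only to describe the system. Gradients and elementary differentials remain Cartesian.

In the coordinates $(s,\bar y,w)$, let $(u_1,\ldots,u_r,e_1,\ldots,e_{K-1})$ be the fields $(\partial_s,\partial_{\bar y_1},\ldots,\partial_{\bar y_{d-2}})$, and let
\[
e_K=\partial_w+\bigl(g+w\,b(s)\bigr)\partial_s,\qquad
U=U_0(s)-\frac12\chi(s)\sum_{j<r}\bar y_j^2,\qquad H_0=\frac12 .
\]
Here $b$ is supported in $(1,2)$, and $\chi\ge0$ is a nonzero bump function on $(2,3)$. We take $U_0(s)=U_1(s-3)+U_1(-s_0-s)$, where $s_0>0$ and $U_1$ is a fixed unbounded function that vanishes on $(-\infty,0]$ and has positive derivative on $(0,\infty)$. The function $b$ and the length $s_0$ will be chosen below.

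We have $e_K^\flat=dw$, and $\{\tilde H,J_i\}=0$ for $i<K$. So under \eqref{eq:X} the variables $(s,\bar y,\bar p_s,\bar p)$ obey Hamilton's equations for $\tilde H$, the variable $w$ is constant, and $p_w$ is determined by the conservation of
\[
J_K=p_w+(g+wb)\,\bar p_s .
\]
The oscillation in $s$ with $\bar y=\bar p=0$ and $w=0$ is a simple brake orbit $\gamma$, and it does not depend on $b$.

\emph{Step 3: the rank of $A$.} By \eqref{eq:F}, the $K+1$ Floquet multipliers transverse to $M$ lie inside the unit circle. On $M$, the variational equations contain $\ddot{\bar y}_j=\chi(s(t))\bar y_j$ for $j<r$. The monodromy matrix of this equation has determinant $1$ and trace greater than $2$. Hence the multiplier $1$ has algebraic multiplicity at most $\dim M-2(r-1)=K+1$. On the quotient of $\R^{2d}$ by $Y(\gamma(0))$ its multiplicity is at most $K$, and so $\rank A\geq2d-K$. By Lemma \ref{lem:drift}, it remains to make the drift of $I=w$ nonzero.

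\emph{Step 4: the drift.} The $w$-component of $Y$ is $-k_K\,b\,\bar p_s\,J_K$. Away from the support of $b$ it vanishes identically, and so does $dw\cdot\beta(Y)$. Over $1<s<2$, the orbit is a straight line traversed with constant velocity, so $Y^{(j)}(Y,\ldots,Y)=0$ on it for all $j\ge1$. Every tree with at least two vertices has a vertex all of whose children are leaves, and hence $\beta(Y)=0$ on this part of $\gamma$. The same holds over $-s_0<s<0$. It follows that
\[
D=-k_K\langle b\,\bar p_s\,\eta_K\rangle_\gamma .
\]

Let $\eta^0$ be the periodic solution of \eqref{eq:eta} for $b=0$. Over $1<s<2$ we then have $J_K=p_w$, and the other $F_i$ do not depend on $p_w$. So $\dot\eta^0_K=-k_K\eta^0_K$ there. Thus $\eta_K^0$ equals $C_+e^{-k_Ks}$ on the passage with $\dot s=1$, and $C_-e^{k_Ks}$ on the passage with $\dot s=-1$. For $b=\epsilon b_1$ we obtain
\begin{equation}\label{eq:arrow}
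TD=-\epsilon k_K\int_1^2b_1(s)\bigl(C_+e^{-k_Ks}-C_-e^{k_Ks}\bigr)\,ds+O(\epsilon^2).
\end{equation}
The two exponentials are linearly independent. If $C_+\ne0$, we can therefore choose $b$ so that $D\ne0$.

\emph{Step 5: making $C_+$ nonzero.} Keep $b=0$, and solve \eqref{eq:eta} on the passage from $s=0$ to $s=1$ with initial value zero. For zero gains, $Y=X$. Near this passage $X$ is tangent to the affine subspace $\{p_s=1,\ p_y=0,\ w=0\}$, where it equals the field $Z$ of Lemma \ref{lem:error}, with $\zeta=p_w$ and $J_K=\zeta+g$. So the final value of $\eta_K$ is $S\ne0$. By continuity it remains nonzero for some small positive gains, which we now fix. This choice does not involve $s_0$.

The integral of $|dF\cdot\beta(Y)|_\kappa$ over one period is a constant $C$ independent of $s_0$. Over $-s_0<s<0$ the forcing in \eqref{eq:eta} vanishes and $G$ is the identity. Hence the value $\eta_*$ of $\eta^0$ at $s=0$, $\dot s=1$ satisfies
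\[
|\eta_*|_\kappa\le e^{-s_0\min_ik_i}\,(|\eta_*|_\kappa+C).
\]
So $\eta_*\to0$ as $s_0\to\infty$, and $C_+\ne0$ for large $s_0$.
\end{proof}
\end{lemma}

Let $\mathcal S$ be the set of pairs consisting of a system and a simple brake orbit of it, with $H_0$ taken to be the energy of the orbit. We give $\mathcal S$ the topology in which the frame and the potential converge in $C^\infty$ on compact sets, and $\gamma(0)$ and $T$ converge.

\begin{lemma}\label{lem:dense}
The obstructed pairs are open and dense in $\mathcal S$.
\begin{proof}
Openness holds because $[A,\delta_T]$ is continuous. To prove density, we parametrize the pairs near their orbits.

Let $\mathcal Q=\{(s,y)\in\R\times\R^{d-1} : |s|\le1,\ |y|\le1\}$, and call $y=0$ its axis. A \emph{datum} consists of
\begin{itemize}
\item an orientation preserving embedding $\iota:\mathcal Q\to\R^d$;
\item a positively oriented frame $(u_a,e_i)$ on $\mathcal Q$ such that $u_1=\sigma(s)\partial_s$ on the axis, with $\sigma>0$;
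\item a function $W$ on $\mathcal Q$ with $W(s,0)=-\frac12(1-s^2)W_1(s)$, where $W_1>0$ on $[-1,1]$.
\end{itemize}
The data form an open subset of a Fr\'echet space, namely the space of triples for which $u_1$ is tangent to the axis and $W(\pm1,0)=0$. This subset is connected. Indeed, the admissible $W$ form a convex set. Rescaling $\mathcal Q$ towards the origin deforms $\iota$ to an affine map and the frame to a constant one, and the admissible affine maps and constant frames form connected sets.

Given a datum, let $\nabla$ be the Levi-Civita connection of the metric in which the frame is orthonormal. Define a potential by
\[
U=H_0+W+\sum_{a=2}^r\lambda_a(s)\,\langle u_a^\flat(s,0),(0,y)\rangle,\qquad
\lambda_a=\bigl(2W\langle u_a^\flat,\nabla_{u_1}u_1\rangle-dW\cdot u_a\bigr)\big|_{y=0},
\]
where the constant $H_0$ plays no role. On the axis, $dU=dW+\sum_{a\geq2}\lambda_au_a^\flat$. Hence the motion along the axis with speed $\sqrt{-2W}$ solves the Lagrange--d'Alembert equations
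\[
\langle u_a^\flat,\nabla_{\dot q}\dot q\rangle=-dU\cdot u_a,\qquad a=1,\ldots,r.
\]
Transporting by $\iota$ gives a system on $\iota(\mathcal Q)$ with a simple brake orbit. The matrix $[A,\delta_T]$ involves only derivatives along the orbit, so it is determined by the datum.

Every pair in $\mathcal S$ arises in this way, with $\lambda_a=0$. To see this, note that near a turning point $q(t)$ is even, and hence a smooth function of $t^2$ by Whitney's theorem \cite{Wh}. Since $\ddot q\ne0$ there, the path of a simple brake orbit is a smoothly embedded closed arc. Take a tubular neighbourhood of the arc and choose $u_1$ tangent to it. The orientations can be corrected by reversing one $y$-coordinate and the sign of $e_1$, neither of which affects $Y$. Moreover, data close to this one extend to pairs in $\mathcal S$ close to the given pair.

Let $\Delta$ be the sum of the squares of the minors of order $2d-K+1$ of $[A,\delta_T]$. We claim that $\Delta$ is real analytic along every line segment of data. Parametrize the orbit by $s=-\cos\vartheta$, $0\le\vartheta\le2\pi$. Then $\dot\vartheta=\sigma\sqrt{W_1}>0$, and the velocity is $\sin\vartheta\sqrt{W_1}\,u_1$. With $\vartheta$ as independent variable, the coefficients of \eqref{eq:delta} are analytic functions of $\sin\vartheta$, $W_1(s)$ and finitely many derivatives of the datum at $(s,0)$. These arguments are continuous in $\vartheta$ and affine in the parameter of the segment. The claim follows from the analytic dependence of linear differential equations on a parameter.

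Let $\mathcal O$ be the interior of the zero set of $\Delta$. If a convex open set of data meets $\mathcal O$, then $\Delta$ vanishes on all of it, by analytic continuation along segments. So $\mathcal O$ is both open and closed. By Lemma \ref{lem:example} it is not the whole space of data, and hence it is empty.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:generic}
Consider a consistent Runge--Kutta method of effective order $\nu$, applied to the feedback system \eqref{eq:Y} with any fixed positive gains. Let $1\le K<d$, and let $d\ge d_*$ with $d_*$ as in \eqref{eq:dstar}. There is an open and dense subset of $\mathcal S$ on which the brake orbit is nondegenerate and
\[
C^{-1}n^{-\nu}\le\gap_n\le Cn^{-\nu},
\]
where $C$ depends on the pair.
\begin{proof}
Combine Lemmas \ref{lem:gap} and \ref{lem:dense}.
\end{proof}
\end{theorem}

By Theorem \ref{thm:reversible}, reversible integrators on $\mathcal C$ close these same orbits exactly.

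\subsection{Design of Filtered Feedback Integrators}

We now change the feedback so that a symmetric method regains part of its advantage. We work near a compact $\rho$-invariant part of $M$ on which $G$ is invertible, and we write $\pi$ for the nearest point projection onto $M$. Put
\[
B_i=\sum_{j=0}^K(G^{-1})_{ij}\nabla F_j,\qquad X^\circ=X+\sum_{i=0}^KF_i\,[X,B_i].
\]
Then $dF_j\cdot B_i=\delta_{ij}$, and $d\pi\cdot B_i=0$ on $M$.

\begin{lemma}\label{lem:bracket}
The field $X^\circ$ is reversible, has the $F_i$ as first integrals, and satisfies $d\pi\cdot X^\circ=X\circ\pi+O(|F|^2)$.
\begin{proof}
The isometry $\rho$ preserves $F_0$ and $B_0$, and it reverses the signs of both $F_i$ and $B_i$ for $i\geq1$. So $X^\circ$ is reversible. Regarding vector fields as derivations, we have $[X,B_i]F_j=X(\delta_{ij})-B_i(0)=0$, and hence $X^\circ F_j=0$.

On $M$,
\[
[X^\circ,B_j]=[X,B_j]-\sum_i(B_jF_i)[X,B_i]=0 .
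\]
The function $X^\circ\pi-X\circ\pi$ vanishes on $M$. Its derivative along $B_j$ at a point of $M$ is $X^\circ(B_j\pi)-[X^\circ,B_j]\pi=0$, because $B_j\pi$ vanishes on $M$ and $X^\circ$ is tangent to $M$. The $B_j$ span the normal space, so the function vanishes to second order.
\end{proof}
\end{lemma}

The internal stages of a Runge--Kutta method may lie much farther from $M$ than the numerical solution does. A filter keeps the feedback from reacting to them. Choose a gain $k>0$ and a length $L\ge1$. Introduce variables $\xi^1,\ldots,\xi^L\in\R^{K+1}$, write $\xi^0=F(z)$, and define the vector field $\hat Y$ by
\begin{subequations}\label{eq:filter}
\begin{align}
\dot z&=X^\circ(z)+\sum_{i=0}^K\xi^1_iB_i(z),\\
\dot\xi^j&=\xi^{j+1},\qquad 1\le j<L,\\
\dot\xi^L&=-\sum_{j=0}^L\binom{L+1}{j}k^{L+1-j}\xi^j .
\end{align}
\end{subequations}
Since $\dot F=\xi^1$, we have $(d/dt+k)^{L+1}F=0$. So $\xi=(\xi^0,\ldots,\xi^L)$ satisfies a linear equation $\dot\xi=E\xi$ whose only eigenvalue is $-k$. The set $\xi=0$ is a copy of $M$. It attracts exponentially and carries the nonholonomic dynamics, and we regard brake orbits as lying in it.

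\begin{lemma}\label{lem:trees}
Let $\tau$ be a tree with $|\tau|\le L$ vertices. At points where $\xi^1=\cdots=\xi^L=0$, the $z$-component of $\tau(\hat Y)$ is $\tau(X^\circ)$, and its $\xi^j$-component is zero for $1\le j\le L-|\tau|$.
\begin{proof}
This is clear for $\tau=\bullet$. Let $\tau=[\tau_1,\ldots,\tau_m]$. Each $\tau_i$ has at most $L-1$ vertices, so by induction the $\xi^1$-component of $\tau_i(\hat Y)$ is zero. The equation for $z$ involves only $z$ and $\xi^1$, which gives the first claim. For $j\le L-|\tau|$, the equation for $\xi^j$ is linear. So the $\xi^j$-component of $\tau(\hat Y)$ is zero if $m\ge2$. If $m=1$, it is the $\xi^{j+1}$-component of $\tau_1(\hat Y)$, which is zero by induction.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:filter}
Apply a symmetric Runge--Kutta method of effective order $\nu$ to \eqref{eq:filter}, with any $k>0$ and any $L\ge2\nu-1$. Let $\Psi_h$ be its conjugate from \eqref{eq:modified}, formed with $\hat Y$.
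\begin{enumerate}
\item Suppose that $M$ is compact and that $G$ is invertible on $M$. There is a reversible vector field $\bar X_h=X|_M+O(h^\nu)$ on $M$, with time-$h$ map $\bar\phi_h$, such that for small $h$ every trajectory $(z_n,\xi_n)$ of $\Psi_h$ starting on $\xi=0$ satisfies, uniformly in $n\ge0$,
\[
\xi_n=O(h^\nu),\qquad \pi(z_{n+1})=\bar\phi_h(\pi(z_n))+O(h^{2\nu+1}).
\]
\item At every nondegenerate brake orbit, whether or not $M$ is compact, $\gap_n\le Cn^{-2\nu}$.
\end{enumerate}
\begin{proof}
Up to $O(h^{2\nu+1})$, the map $\Psi_h$ is the time-$h$ flow of
\[
\hat Y_h=\hat Y+\sum_jh^j\beta_j(\hat Y),
\]
where $j$ runs over the even integers from $\nu$ to $2\nu-2$. In particular, $\xi_{n+1}=e^{hE}\xi_n+O(h^{\nu+1})$. Choose a norm in which $\|e^{tE}\|\le e^{-kt/2}$ for $t\geq0$. For a large constant $C_1$ and small $h$, the tube $\|\xi\|\le C_1h^\nu$ is then forward invariant under $\Psi_h$.

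On $M$, define
\[
\bar X_h=X+\sum_jh^j\,d\pi\cdot\beta_j(X^\circ).
\]
The trees in this sum have an odd number of vertices, $X^\circ$ is reversible, and $\pi$ commutes with the linear map $\rho$. So $\bar X_h$ is reversible. These trees also have at most $2\nu-1\le L$ vertices. Lemmas \ref{lem:bracket} and \ref{lem:trees}, together with $d\pi\cdot B_i=O(|F|)$, give
\[
d\pi\cdot\hat Y_h=\bar X_h\circ\pi+O(\|\xi\|^2+h^\nu\|\xi\|).
\]
During a step that starts in the tube, the remainder is $O(h^{2\nu})$. This proves the first statement.

The same estimates hold near a brake orbit for the duration of one period. If the orbit is nondegenerate, the implicit function theorem applied to $\Lambda$ gives a nearby brake orbit of $\bar X_h$, whose initial point $m_h$ and period $T_h$ are continuous in $h$. For large $n$, choose $h$ with $nh=T_h$. Use $(\pi,\xi)$ as coordinates and start at $(m_h,\xi_0)$. The map $\xi_0\mapsto\xi_n$ sends the ball $\|\xi_0\|\le C_1h^\nu$ into itself, so it has a fixed point by Brouwer's theorem. For that trajectory, $\xi_n=\xi_0$ and $\pi(z_n)=m_h+O(h^{2\nu})$. Applying $\Theta_h$ proves the second statement.
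\end{proof}
\end{theorem}

\begin{remark}\label{rem:two}
If $\nu=2$, we may take $\beta=c\,([\bullet,\bullet]+[[\bullet]])$. On $M$, its elementary differential is $c$ times the third time derivative of the exact solution, whatever the feedback may be. The proof of Theorem \ref{thm:filter} then applies to $X^\circ-\nabla V$, with $F$ in place of $\xi$. Thus for the midpoint and trapezoidal rules no filter is needed, and the bracket term alone reduces the gap to $O(h^4)$.
\end{remark}

\section{Applications}

\subsection{The Knife Edge}

\paragraph{Extension.} Consider the knife edge on an inclined plane \cite[Section 3.2]{ChPe}, with unit mass and unit moment of inertia. Let $a>0$ be the component of gravity along the slope, and put
\[
v=p_x\cos\varphi+p_y\sin\varphi,\quad J=p_x\sin\varphi-p_y\cos\varphi,\quad
\tilde H=\tfrac12v^2+\tfrac12p_\varphi^2-ax .
\]
The extended system \eqref{eq:X} reads
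\begin{gather*}
\dot x=v\cos\varphi,\qquad\dot y=v\sin\varphi,\qquad\dot\varphi=p_\varphi,\\
\dot v=a\cos\varphi-Jp_\varphi,\qquad\dot p_\varphi=Jv,\qquad\dot J=0 .
\end{gather*}
The spin $p_\varphi$ is conserved on $J=0$. It is listed in \cite{ChPe} as a first integral of the extended system, but the term $\partial\tilde H/\partial\varphi=-Jv$ is missing there. We therefore use the Lyapunov function of \eqref{eq:Y}, which contains only $\tilde H$ and $J$, and we ask what happens to the spin.

\paragraph{Drift.} The field $Y$ does not depend on $y$ and is periodic in $\varphi$. We drop $y$ and take $\varphi$ modulo $2\pi$, which is compatible with Runge--Kutta methods and with \eqref{eq:F}. All orbits in $M$ with $p_\varphi\ne0$ are then periodic. Let $\gamma$ be the cycloidal motion
\[
\varphi=\omega t,\qquad v=\frac a\omega\sin\omega t,\qquad x=\frac{a}{2\omega^2}\sin^2\omega t,\qquad \omega>0 .
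\]

\begin{theorem}
For every Runge--Kutta method of effective order two and all positive gains, the feedback integrator started at $\gamma(0)$ satisfies
\[
p_\varphi(z_n)=\omega+D\,\bar t+O(h+\bar t^{\,2}),\qquad
D=4c\,\omega^3k_1\bigl\langle(1+v^2)\psi^2\bigr\rangle_\gamma\neq0,
\]
for $\bar t=nh^3\le\bar t_0$. Here $\psi$ is the periodic solution of $\dot\psi=-k_1(1+v^2)\psi+v$.
\begin{proof}
As in Remark \ref{rem:two}, take $\beta(Y)=c\,\gamma'''$ along $\gamma$. Each of $x$, $p_x$ and $p_y$ is a constant plus a harmonic of frequency $2\omega$, so $\gamma'''=-4\omega^2(\gamma'-\omega\,\partial_\varphi)$. Hence
\[
dF\cdot\beta(Y)=4c\,\omega^3\,\partial_\varphi F=(0,\ 4c\,\omega^3v),\qquad dp_\varphi\cdot\beta(Y)=0 .
\]
Along $\gamma$ we have $G=\operatorname{diag}(a^2+v^2+\omega^2,\ 1+v^2)$, and therefore $\eta=(0,\ 4c\,\omega^3\psi)$. For $I=p_\varphi$ we have $\ell=(-k_0p_\varphi,\ v)$, so \eqref{eq:D} gives $D=4c\,\omega^3\langle v\psi\rangle_\gamma$. Multiplying the equation for $\psi$ by $\psi$ and averaging gives $\langle v\psi\rangle_\gamma=k_1\langle(1+v^2)\psi^2\rangle_\gamma>0$. Now apply Theorem \ref{thm:long}.
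\end{proof}
\end{theorem}

The midpoint and trapezoidal rules have $c=1/12$. With either of these symmetric methods, the computed knife edge spins up, whatever the gains.

\subsection{The Nonholonomic Oscillator}

\paragraph{Feedback Integrator.} Let $H=\frac12|p|^2+\frac12|q|^2$ with $q\in\R^3$, and impose the constraint $p_1+q_2p_3=0$, as in \cite[Section 3.7]{ChPe}. The linear subspace $q_2=p_1=p_2=0$ is invariant under \eqref{eq:Y}. On it, the feedback system is
\[
\dot q_1=-k_0F_0q_1,\qquad \dot q_3=p_3-k_0F_0q_3,\qquad \dot p_3=-q_3-k_0F_0p_3,
\]
where $F_0=\frac12(q_1^2+q_3^2+p_3^2)-H_0$. The sphere $F_0=0$, apart from its two poles, is filled by the brake orbits on which $q_1$ is constant. The Lyapunov function in \cite{ChPe} also involves $\frac12(q_2^2+p_2^2)$, but the gradient of that term vanishes on the subspace.

\paragraph{Drift.} For the Euler method, $\nu=1$ and $\beta(Y)=-\frac12\gamma''$. With $I=q_1$ we find $G=2H_0$, $\ell=-k_0q_1$ and $dF_0\cdot\beta(Y)=\frac12(2H_0-q_1^2)$. So \eqref{eq:D} gives
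\[
D=-\frac{q_1(2H_0-q_1^2)}{4H_0}.
\]
By Theorem \ref{thm:long} applied on the subspace, a trajectory that starts with $0<q_1^2<2H_0$ moves a fixed distance towards the orbit $q_1=0$ in a time of order $1/h$. The rate $D$ does not depend on the gains.

\section{Conclusion}

For nonholonomic systems on $\R^d$ with $d\geq d_*$ and fixed gains, the accuracy with which the gradient feedback integrator closes a generic simple brake orbit is determined by the effective order of the Runge--Kutta method alone. A bracket term and a sufficiently long filter at least double the exponent for symmetric methods, without changing the method. We have not shown that the exponent $2\nu$ is the best possible for a feedback that is independent of the step size. Gains that grow as $h\to0$, and configuration manifolds that must first be embedded in Euclidean space, also remain to be studied.

\end{document}
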